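\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.05in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\bzero}{\bm 0}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bc}{\bm c}
\newcommand{\be}{\bm e}
\newcommand{\bs}{\bm s}
\newcommand{\bt}{\bm t}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bA}{\bm A}
\newcommand{\bB}{\bm B}
\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}
\newcommand{\bM}{\bm M}
\newcommand{\bP}{\bm P}
\newcommand{\bQ}{\bm Q}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bhmu}{\hat{\bm\mu}}
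\newcommand{\cA}{\mathcal A}

\begin{document}

\title{\bf Cellwise robustness in more than one coordinate system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether an outlier is cellwise depends on the coordinate system. In one known
system a location estimator can have a cellwise breakdown value of $1/2$, but
Raymaekers and Rousseeuw showed that orthogonal equivariance limits it to about
$1/d$ in $d$ dimensions. We study the situation in between, where the cells are
contaminated in one unknown system from a known finite or countable list.
We determine the highest finite-sample breakdown value of a translation
equivariant location estimator, and construct an estimator that attains it.
For $n$ cases and almost every list of two or more orthonormal systems it equals
$\lceil nd/(3d-1)\rceil/n>1/3$, however long the list is. The proof uses a
theorem on Reed--Solomon codes. Some special pairs of systems give much lower
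values. We also show that equivariance under any invertible linear map that does
more than rescale and permute the variables limits the worst-case breakdown value
to $\lceil 2n/5\rceil/n$. Yet in every odd dimension a value above $1/4$ is
compatible with a continuous group of rotations that mixes all the variables.
\end{abstract}

\section{Introduction}\label{sec:intro}

Errors in a data matrix often affect individual entries and leave the rest of
their row intact. Such cellwise outliers were formalized by \cite{alqallaf2009},
who also pointed out that they are tied to the coordinate axes. After a linear
transformation, a single bad cell can spoil its entire row.

\cite{RR2023} turned this into a finite-sample bound. They proved that an
orthogonally equivariant location estimator, applied to $n$ cases in $d$
dimensions, breaks down when $\lceil n/d\rceil$ cells per column are replaced.
The coordinatewise median avoids this bound and has a breakdown value of about
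$1/2$, but it does so by committing to one set of axes. The recent review of
\cite{HRR2026} describes the same two options. Other work on contaminated
coordinates, such as that of \cite{liu2021} on the mean and of \cite{templ2026}
on compositional data, also takes the axes of the contamination as given.

There can be several candidates for these axes. When each case is a time series,
a bad cell may be a spike, a level shift, or a disturbance at one frequency.
Each of these is a cellwise outlier in its own coordinate system, and can affect
many cells in the others. This raises a question that we have not found in the
literature: {\it how cellwise robust can one estimator be in several coordinate
systems at once?} An estimator that is equivariant under a group must treat all
the transformed systems alike, so this also asks how much equivariance a cellwise
robust method can afford.

One might expect the breakdown value to decline gradually from $1/2$ to $1/d$ as
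systems are added. For translation equivariant location estimators this is not
what happens. If the systems are orthonormal and drawn at random, the second one
lowers the best breakdown value to exactly
\begin{equation}\label{eq:main}
  \left\lceil \frac{nd}{3d-1}\right\rceil\Big/\,n\;>\;\frac13
\end{equation}
with probability one, and all further systems leave it there. This remains true
for an infinite sequence of random systems, which is dense among all orthonormal
ones. On the other hand, two badly matched systems suffice to bring the value
down to $\lceil n/d\rceil/n$.

Section~\ref{sec:frames} reduces the problem to a combinatorial one and constructs
an optimal estimator. Section~\ref{sec:values} derives~\eqref{eq:main} and treats
some specific systems. Consequences for equivariance are in
section~\ref{sec:equiv}, and section~\ref{sec:disc} discusses limitations and
open questions. The proofs are collected in the Appendix.

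\section{Breakdown in several frames}\label{sec:frames}

\subsection{Definitions}

By a {\it frame} we mean a nonsingular $d\times d$ matrix $\bA$. Its columns
$\ba_1,\ldots,\ba_d$ are its {\it axes}, and the cells of a point $\bx$ in this
frame are the entries of $\bA^{-1}\bx$. The usual cells correspond to the
identity matrix $\bI$, with axes $\be_1,\ldots,\be_d$.

Let $\bX$ be a dataset with cases $\bx_1,\ldots,\bx_n$ in $\R^d$. We write
$\bX^m_{\bA}$ for any dataset with cases $\bx_i+\bA\bs_i$ such that, for each $j$,
at most $m$ of the numbers $s_{1j},\ldots,s_{nj}$ are nonzero. The {\it cellwise
breakdown value in the frame} $\bA$ of a location estimator $\bhmu$ is
\begin{equation}\label{eq:bdv}
 \varepsilon_n^*(\bhmu,\bX;\bA)=\min\Big\{\frac mn:\;
 \sup_{\bX^m_{\bA}}\|\bhmu(\bX^m_{\bA})-\bhmu(\bX)\|=\infty\Big\}.
\end{equation}
For $\bA=\bI$ this is the definition of \cite{RR2023}, which builds on
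\cite{donoho1983}. For a set $\cA$ of frames we put
\[
 \varepsilon_n^*(\bhmu,\bX;\cA)=\min_{\bA\in\cA}\varepsilon_n^*(\bhmu,\bX;\bA)\;.
\]
The estimator may depend on $\cA$, but it is not told in which frame the data
were contaminated. All our estimators are translation equivariant, meaning that
adding $\bv$ to every case adds $\bv$ to the estimate.

A toy example shows why a second frame matters. Consider the five points
\[
 (c,0),\quad (c,0),\quad (0,c),\quad (0,-c),\quad (0,0)
\]
for a large $c$. They arise from five points at the origin by replacing two cells
in each column. But they also arise from five points at $(c,0)$ by replacing two
cells in each column of the frame with axes $(1,1)$ and $(1,-1)$. No estimate is
close to both centers, so a fraction $2/5$ causes breakdown.

To generalize this, take two frames $\bA$ and $\bB$. A {\it representation} of a
vector $\bv$ is a way of writing it as $\bv=\bA\bs+\bB\bt$. The representation
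{\it uses} the axes whose coefficient is nonzero, and its {\it size} is the number
of axes it uses. The $2d$ axes always count as distinct, even when some are
parallel. We define $m_n(\bA,\bB)$ as the smallest $m$ for which
\begin{equation}\label{eq:mn}
\begin{gathered}
 \mbox{some $\bv\neq\bzero$ has $n$ representations, not necessarily distinct,}\\
 \mbox{such that each axis is used by at most $m$ of them.}
\end{gathered}
\end{equation}
If some $\bv\neq\bzero$ has $q$ representations that use disjoint sets of axes,
then taking them in turn gives $m_n(\bA,\bB)\leqslant\lceil n/q\rceil$. In
particular $m_n(\bA,\bB)\leqslant\lceil n/2\rceil$. Equality holds for $\bA=\bB$,
because a nonzero $j$-th cell of $\bv$ forces every representation to use one of
the two copies of $\ba_j$. Finally, let $m_n(\cA)$ be the minimum of
$m_n(\bA,\bB)$ over all $\bA,\bB\in\cA$.

Representations in a pair of bases are well studied in signal processing
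\citep{donoho2001,elad2002}, where the issue is whether a sparse one is unique.
Condition~\eqref{eq:mn} does not limit the size of any single representation. It
limits how often each axis is used, as in the smooth codes of \cite{katz2000}.

\subsection{The highest breakdown value}

\begin{proposition}\label{prop:opt}
Let $\cA$ be a finite or countable set of frames. Any translation equivariant
location estimator satisfies
\[
 \varepsilon_n^*(\bhmu,\bX;\cA)\leqslant m_n(\cA)/n
\]
at any dataset $\bX$, and there is one that attains this bound at all $\bX$.
\end{proposition}

So a set of frames is exactly as difficult as its worst pair. The upper bound
adapts the classical argument in which one dataset has two distant explanations,
see \cite{lopuhaa1991} and \cite{davies2005}.

The estimator that attains the bound is simple. Fix an integer $0\leqslant k<n/2$
and express the data in a frame $\bA$. Let $c_j$ be the median of column $j$, and
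let $r_j$ be the $(n-k)$-th smallest absolute deviation from $c_j$ in that column.
Put
\begin{equation}\label{eq:est}
 \bhmu_{\bA}=\bA\,(c_1,\ldots,c_d)^\top \qquad\mbox{and}\qquad
 R_{\bA}=(r_1^2+\cdots+r_d^2)^{1/2}\;.
\end{equation}
For a finite or compact set $\cA$, the {\it best-frame median} is the
$\bhmu_{\bA}$ with the lowest $R_{\bA}$. When several frames tie, we take the
center of the smallest ball containing their medians. For an infinite sequence
$\bA_1,\bA_2,\ldots$ we instead take the first frame that minimizes $l+R_{\bA_l}$.
The choice $k=m_n(\cA)-1$ attains the bound of Proposition~\ref{prop:opt}.

Apart from ties, the computation only requires transforming the data and sorting
the columns in each frame. Coordinatewise medians in a data-dependent frame were
used by \cite{chakraborty1996} to obtain affine equivariance, and selecting a
basis from a list is familiar from \cite{coifman1992}.

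\section{The cost of additional frames}\label{sec:values}

\subsection{Random frames}

We say that a square matrix {\it splits} if it can be made block diagonal, with at
least two square blocks, by permuting its rows and its columns. When
$\bA^{-1}\bB$ splits, the problem falls apart into problems of lower dimension.
A {\it random orthonormal frame} is one drawn from the uniform (Haar) distribution
on the orthogonal group. The following is our main result.

\begin{proposition}\label{prop:generic}
\mbox{}
\begin{itemize}
\item[(a)] If $\bA^{-1}\bB$ does not split, then
 $m_n(\bA,\bB)\leqslant\lceil nd/(3d-1)\rceil$.
\item[(b)] Let $\cA$ consist of $\bI$ and a finite or infinite sequence of at
 least one independent random orthonormal frame. With probability one, the highest
 value of $\varepsilon_n^*(\bhmu,\bX;\cA)$ among translation equivariant location
 estimators is
 \[
  \left\lceil \frac{nd}{3d-1}\right\rceil\Big/\,n
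 \]
 for all $n$ and all datasets $\bX$.
\end{itemize}
\end{proposition}

For large $n$ this gives $1/2,\,2/5,\,3/8,\,4/11,\ldots$ in dimensions
$1,2,3,4,\ldots$ The attack on random frames is that of the toy example. We take
$\bv=\ba_1$, represent it $m$ times by itself, and spread the other $n-m$
representations, each with at most $d$ axes, evenly over the remaining $2d-1$
axes. This is possible when $(n-m)d\leqslant m(2d-1)$.

The harder part is to show that no other $\bv$ does better. For this we must bound
all the short representations of $\bv$ simultaneously, which is a list decoding
problem for the code with parity check matrix $[\bA\;\bB]$. The bound we need was
proved by \cite{BGM2023} for generic matrices, and for generic Vandermonde
matrices, which define Reed--Solomon codes. A pair of orthonormal frames is not a
generic matrix. But a real $d\times 2d$ Vandermonde matrix can be transformed into
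such a pair, and this allows us to carry the result over.

A breakdown value only says that the bias is finite, and near the breakdown value
our proof gives no useful bound on it. For a small fixed fraction of contamination
we can say more, even with exponentially many frames.

\begin{proposition}\label{prop:bias}
There is an absolute constant $c>0$ with the following property. Let $\cA$ be as
in Proposition~\ref{prop:generic}(b) with at most $e^{cd}$ frames, and let
$k\leqslant cn$. With probability at least $1-e^{-cd}$, the best-frame median
satisfies
\[
 \|\bhmu(\bY)-\bhmu_{\bA}(\bY)\|\leqslant 3R_{\bA}(\bY)
\]
for all datasets $\bY$ and all $\bA\in\cA$.
\end{proposition}

When $\bY=\bX^k_{\bA}$, the estimate $\bhmu_{\bA}$ is the one we would use if we
knew the frame, and each $r_j$ in $R_{\bA}$ is at most the range of the clean
column. The proof is a standard net argument in the spirit of \cite{kashin1977}.
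It gives $c=0.001$, which we have not tried to improve.

\subsection{Unfavorable frames}

The proof of the bound $\lceil n/d\rceil/n$ by \cite{RR2023} is based on a
reflection in a hyperplane. It turns out that such a reflection is the worst
possible second orthonormal frame.

\begin{proposition}\label{prop:worst}
Let $d\geqslant3$. Any two orthonormal frames satisfy
$m_n(\bA,\bB)\geqslant\lceil n/d\rceil$. Equality holds when
$\bB=\bA(\bI-2\bu\bu^\top)$ for a unit vector $\bu$ without zero entries.
\end{proposition}

Such pairs are exceptional, but every set of orthonormal frames of positive
measure contains one, up to the sign of an axis. This yields a version of their
bound that does not assume orthogonal equivariance.

\begin{corollary}\label{cor:null}
Let $d\geqslant3$ and let $\bhmu$ be Borel measurable and translation equivariant.
At any dataset $\bX$ we have
$\varepsilon_n^*(\bhmu,\bX;\bA)\leqslant\lceil n/d\rceil/n$ for almost every
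orthonormal frame $\bA$.
\end{corollary}

This does not contradict Proposition~\ref{prop:generic}, where the estimator is
chosen after the frames. The orthonormal frames in which an estimator has a high
breakdown value can form a dense set, but not a set of positive measure.

\subsection{Frames for time series}

Now let each case be a series of length $d$, so that an outlying cell in the frame
$\bI$ is a spike. In the {\it increment frame}, with axes
$\bb_j=\be_j+\cdots+\be_d$, an outlying cell is a level shift. The axes of the
{\it Fourier frame} are the constant vector and the sampled sines and cosines.
When $d$ is a power of 2 we can index the variables by binary vectors and form the
{\it Walsh--Hadamard frame}, with entries $(-1)^{x\cdot y}/\sqrt d$.

\begin{proposition}\label{prop:ts}
\mbox{}
\begin{itemize}
\item[(a)] For $d\geqslant2$ the increment frame has $m_n(\bI,\bB)=\lceil n/3\rceil$.
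\item[(b)] If $d$ is an odd prime, the Fourier frame has $m_n(\bI,\bB)>n/6$.
\item[(c)] An orthonormal frame whose entries are at most $\kappa$ in absolute
 value has $m_n(\bI,\bB)\geqslant n/(2+\kappa d)$. If $d\geqslant4$ is a power of
 4, the Walsh--Hadamard frame has
 \[
  m_n(\bI,\bB)=\left\lceil \frac{n}{2+\sqrt d}\right\rceil.
 \]
\end{itemize}
\end{proposition}

Table~\ref{tab:values} lists some of these values. The Walsh--Hadamard frame has
the smallest possible $\kappa$, so in that sense it is as far from $\bI$ as a
frame can be. In high dimensions it is nevertheless much worse than a random one.

\begin{table}[ht]
\centering
\begin{tabular}{llcccc}
\hline
Frames added to $\bI$ & Value & $d=4$ & $d=16$ & $d=64$ & $d=256$\\
\hline
None & $1/2$ & 0.500 & 0.500 & 0.500 & 0.500\\
Random, any number & $d/(3d-1)$ & 0.364 & 0.340 & 0.335 & 0.334\\
Increments & $1/3$ & 0.333 & 0.333 & 0.333 & 0.333\\
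Walsh--Hadamard & $1/(2+\sqrt d)$ & 0.250 & 0.167 & 0.100 & 0.056\\
Reflection of Proposition~\ref{prop:worst} & $1/d$ & 0.250 & 0.063 & 0.016 & 0.004\\
\hline
\end{tabular}
\caption{Highest cellwise breakdown value of a translation equivariant location
estimator, for $n\to\infty$.}
\label{tab:values}
\end{table}

\section{Equivariance}\label{sec:equiv}

We now return to the usual cellwise breakdown value, in the frame $\bI$. An
estimator is equivariant under a nonsingular matrix $\bG$ if
$\bhmu(\bX\bG^\top)=\bG\bhmu(\bX)$ for all $\bX$, where $\bX\bG^\top$ has the
cases $\bG\bx_i$. From~\eqref{eq:bdv} it then follows that
\begin{equation}\label{eq:transfer}
 \varepsilon_n^*(\bhmu,\bX\bG^\top;\bI)=\varepsilon_n^*(\bhmu,\bX;\bG^{-1})\;.
\end{equation}
Conversely, $\bhmu_{\bG\bA}(\bX\bG^\top)=\bG\bhmu_{\bA}(\bX)$ and
$R_{\bG\bA}(\bX\bG^\top)=R_{\bA}(\bX)$. So when $\cA$ is a compact group of
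orthogonal matrices, the best-frame median is equivariant under $\cA$. For a
finite such group, Proposition~\ref{prop:opt} thus says that $m_n(\cA)/n$ is the
highest breakdown value that an equivariant estimator can guarantee at all
datasets.

The coordinatewise median is equivariant under the {\it monomial} matrices, which
only rescale and permute the variables. No other matrix can be added without a
substantial loss.

\begin{corollary}\label{cor:gap}
Let $\bhmu$ be translation equivariant, and equivariant under a nonsingular matrix
$\bG$ that is not monomial. Then for any dataset $\bX$,
\[
 \min\big\{\varepsilon_n^*(\bhmu,\bX;\bI),\;
 \varepsilon_n^*(\bhmu,\bX\bG^\top;\bI)\big\}\leqslant\lceil 2n/5\rceil/n\;.
\]
The bound can be attained in every dimension $d\geqslant2$, with $\bG$ the
rotation of two variables by $45^\circ$.
\end{corollary}

The loss need not grow with the dimension, even for a continuous group that mixes
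all the variables. Let $d=2h+1$ and think of the cases as periodic curves. To be
precise, identify $\bx$ with the trigonometric polynomial $f$ of degree at most
$h$ for which $f(2\pi j/d)=x_j$. The {\it time shift} $\bG_\tau$ maps $f$ to
$f(\,\cdot-\tau)$. It is a rotation of $\R^d$, because
$\|\bx\|^2=\frac{d}{2\pi}\int_0^{2\pi}f^2$. Unless $\tau$ is a multiple of
$2\pi/d$, all entries of $\bG_\tau$ are nonzero, so it spreads one bad cell over
the whole row.

\begin{proposition}\label{prop:shift}
Let $d\geqslant3$ be odd and put $m=\lceil nd/(4d-2)\rceil$.
\begin{itemize}
\item[(a)] The best-frame median with $\cA=\{\bG_\tau:\tau\in\R\}$ and $k=m-1$ is
 equivariant under translations and all time shifts, and
 \[
  \varepsilon_n^*(\bhmu,\bX;\bI)\geqslant m/n>1/4
 \]
 at any dataset $\bX$. Moreover, $\bhmu(\bX_{\bI}^{m-1})$ stays bounded when $\bX$
 ranges over a bounded set.
\item[(b)] For any estimator with these equivariances, $\bhmu(\bX_{\bI}^{m})$ is
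 unbounded when $\bX$ ranges over the datasets in the unit ball.
\end{itemize}
\end{proposition}

The constant $d/(4d-2)$ is thus optimal in this uniform sense. It is lower than
$d/(3d-1)$ because the bound must hold uniformly over frames that are arbitrarily
close, so that the axis $\ba_1$ effectively becomes available twice.

\section{Discussion and conclusion}\label{sec:disc}

For location, a cellwise breakdown value that stays high in high dimensions does
not require a single preferred coordinate system. A value above $1/3$ can be
guaranteed in countably many random orthonormal systems at once, and in odd
dimensions a value above $1/4$ can be combined with a continuous rotational
symmetry. What does single out one system is a value above $\lceil2n/5\rceil/n$.

Our results have some limitations. All the contamination is assumed to occur in
one frame, and mixing several frames in one dataset would be a different model.
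We have not studied statistical efficiency, nor covariance and regression
estimators.

Two specific questions remain open. One is the exact value for the Fourier frame,
and in particular whether it stays away from zero for composite $d$. The other is
which connected groups of rotations allow a breakdown value that does not vanish
as $d$ grows.

\section*{Appendix}

We first make an observation about~\eqref{eq:est}. Take any dataset $\bY$ and two
frames $\bA$ and $\bB$. Call a cell {\it flagged} if it deviates from its column
median $c_j$ by more than $r_j$. Each column has at most $k$ flagged cells. Let
$S_i$ and $T_i$ be the sets of flagged cells of case $i$ in the frames $\bA$ and
$\bB$, and let $V_i$ be the span of the corresponding axes of both frames. The
vector $\by_i-\bhmu_{\bA}$ is within distance $\|\bA\|R_{\bA}$ of $V_i$, where
$\|\bA\|$ is the operator norm, and likewise for $\bB$. Therefore
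\begin{equation}\label{eq:dist}
 \dist(\bhmu_{\bA}-\bhmu_{\bB},V_i)\leqslant\|\bA\|R_{\bA}+\|\bB\|R_{\bB}
 \qquad\mbox{for } i=1,\ldots,n.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $m=m_n(\cA)$, and take $\bA,\bB\in\cA$ and representations
$\bv=\bA\bs_i+\bB\bt_i$ as in~\eqref{eq:mn}. For any $c>0$ the cases
$\bx_i+c\bA\bs_i$ form a dataset $\bX^m_{\bA}$, and the cases $\bx_i-c\bB\bt_i$
form a dataset $\bX^m_{\bB}$. These differ by the translation $c\bv$, hence so do
their estimates. For $c\to\infty$ at least one of the two estimates is unbounded,
which proves the upper bound.

Now take $k=m-1$, so $k<n/2$. The subspaces $V_i$ in~\eqref{eq:dist} intersect in
$\{\bzero\}$, since otherwise \eqref{eq:mn} would hold with $k$ instead of $m$.
So $\bv\mapsto\max_i\dist(\bv,V_i)$ is a norm. There are only finitely many
patterns of flagged cells, hence
\begin{equation}\label{eq:compare}
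 \|\bhmu_{\bA}-\bhmu_{\bB}\|\leqslant C\,(R_{\bA}+R_{\bB})
\end{equation}
for all datasets, where $C$ only depends on $\bA$, $\bB$ and $n$.

Fix $\bX$ and $\bA\in\cA$, and let $\bY$ range over all $\bX^k_{\bA}$. In the
frame $\bA$, each $c_j$ lies between the extremes of the clean column and each
$r_j$ is at most the range of that column. So $\bhmu_{\bA}$ and $R_{\bA}$ are
bounded. If $\cA$ is finite, any selected frame $\bB$ has
$R_{\bB}\leqslant R_{\bA}$, so $\bhmu_{\bB}$ is bounded by~\eqref{eq:compare}.
The center of the smallest ball containing a compact set lies in its convex hull,
so the best-frame median is bounded too. If $\cA$ is an infinite sequence and
$\bA=\bA_{l_0}$, the selected index $l$ satisfies
$l+R_{\bA_l}\leqslant l_0+R_{\bA}$. Then both $l$ and $R_{\bA_l}$ are bounded, and
\eqref{eq:compare} applies again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}(a)]
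Put $m=\lceil nd/(3d-1)\rceil$. First suppose that some nonempty proper subset $F$
of the $2d$ axes spans a subspace $U$ with $|F|\geqslant2\dim U$. Then $F$
consists of a basis of $U$ taken from $\bA$ and a basis of $U$ taken from $\bB$.
Let $U'$ be the span of the axes outside $F$. If $U\cap U'=\{\bzero\}$, then the
remaining axes of each frame form a basis of $U'$, and $\bA^{-1}\bB$ splits. So
$U\cap U'$ contains some $\bv\neq\bzero$. This vector has three disjoint
representations, hence $m_n(\bA,\bB)\leqslant\lceil n/3\rceil\leqslant m$.

Otherwise, every subspace of dimension $0<r<d$ contains at most $2r-1$ axes. We
use the theorem of \cite{edmonds1965}: a finite family of vectors in $\R^d$
contains $q$ disjoint bases if and only if, for every subspace $U$, at least
$q(d-\dim U)$ of the vectors lie outside $U$. Apply it with $q=n-m$ to the family
with $m$ copies of each axis other than $\ba_1$. For $U=\{\bzero\}$ the condition
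is $m(2d-1)\geqslant(n-m)d$, which holds by the choice of $m$ and implies
$2m\geqslant n-m$. For $0<\dim U=r<d$, at least
$m(2d-2r)\geqslant(n-m)(d-r)$ vectors lie outside $U$. So there are $n-m$ disjoint
bases. Representing $\bv=\ba_1$ once in each of them, and $m$ times by itself,
gives~\eqref{eq:mn}.
\end{proof}

For part (b) we need the following theorem of \cite{BGM2023}. It combines their
result that generic Reed--Solomon codes are MDS of every order with their formula
for generic intersections, and it relies on the GM-MDS theorem of
\cite{lovett2018} and \cite{yildiz2019}. Let $\bH$ have the columns
$\bc(\xi_j)=(1,\xi_j,\ldots,\xi_j^{d-1})^\top$ with algebraically independent
$\xi_j$, and write $H_S$ for the span of the columns with index in $S$. Then for
any sets $S_1,\ldots,S_\ell$ of at most $d$ indices,
\begin{equation}\label{eq:BGM}
 \dim\bigcap_{i=1}^\ell H_{S_i}\;=\;
 \max\Big\{\sum_{p=1}^{q}\Big|\bigcap_{i\in J_p}S_i\Big|-(q-1)d\Big\}
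\end{equation}
where the maximum is over all partitions of $\{1,\ldots,\ell\}$ into any number of
nonempty blocks $J_1,\ldots,J_q$.

\begin{lemma}\label{lem:list}
For almost every orthogonal matrix $\bQ$ the following holds. If a vector
$\bv\neq\bzero$ has distinct representations in the pair $(\bI,\bQ)$ with sizes
$\sigma_1,\ldots,\sigma_\ell<d$, then $\sum_i(d-\sigma_i)\leqslant d-1$.
\end{lemma}

\begin{proof}
Call a $d\times2d$ matrix $\bH$ {\it good} if any $d$ of its columns are
independent and the left side of~\eqref{eq:BGM} never exceeds the right side. This
property is preserved by rescaling or permuting the columns, and by multiplying
on the left by a nonsingular matrix.

We first find one good matrix $[\bI\;\bQ_0]$ with $\bQ_0$ orthogonal, using the
classical duality of Reed--Solomon codes. Take algebraically independent real
numbers $\xi_1<\cdots<\xi_{2d}$ and put $w_j=1/\prod_{l\neq j}(\xi_j-\xi_l)$. By
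Lagrange interpolation, $\sum_jw_jp(\xi_j)=0$ for every polynomial $p$ of degree
at most $2d-2$. The signs of the $w_j$ alternate, so
\[
 \bM:=\sum_{j\ \mathrm{odd}}|w_j|\,\bc(\xi_j)\bc(\xi_j)^\top
     =\sum_{j\ \mathrm{even}}|w_j|\,\bc(\xi_j)\bc(\xi_j)^\top .
\]
The matrix $\bM$ is positive definite. The vectors
$|w_j|^{1/2}\bM^{-1/2}\bc(\xi_j)$ with odd $j$ thus form an orthogonal matrix
$\bA_0$, and those with even $j$ an orthogonal matrix $\bB_0$.
By~\eqref{eq:BGM} we can take $\bQ_0=\bA_0^\top\bB_0$.

Next we pass to almost all $\bQ$. When any $d$ columns of $\bH$ are independent,
the left side of~\eqref{eq:BGM} is the dimension of the solution space of the
linear system $\bH\bz_1=\cdots=\bH\bz_\ell$, with $\bz_i$ supported on $S_i$.
Repeating a set changes neither side of~\eqref{eq:BGM}, so there are finitely many
systems to consider. For each of them choose a largest minor that is nonzero at
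$\bH=[\bI\;\bQ_0]$. The product of these minors and of all $d\times d$ minors of
$[\bI\;\bQ]$ is a polynomial in $\bQ$. It is nonzero at $\bQ_0$, and $[\bI\;\bQ]$
is good wherever it is nonzero. Being analytic, it vanishes only on a null subset
of the connected component of the orthogonal group that contains $\bQ_0$. Changing
the sign of a column takes care of the other component.

Finally let $\bH=[\bI\;\bQ]$ be good, and let $S_1,\ldots,S_\ell$ be the sets of
axes used by the given representations. Take a partition that attains the maximum
$D$ in~\eqref{eq:BGM}, and put $F_p=\bigcap_{i\in J_p}S_i$. Counting codimensions
gives
\[
 D\leqslant\dim\bigcap_pH_{F_p}\leqslant\dim\bigcap_iH_{S_i}\leqslant D\;.
\]
So the two intersections coincide, and $\bv\in H_{F_p}$ for all $p$. The columns
in each $S_i$ are independent, hence all representations in the block $J_p$ equal
the unique one supported on $F_p$. As the representations are distinct, all blocks
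are singletons. Therefore $1\leqslant D=\sum_i\sigma_i-(\ell-1)d$, which is the
claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}(b)]
For two different members $\bA,\bB$ of $\cA$ the matrix $\bQ=\bA^{-1}\bB$ is
uniformly distributed, and $m_n(\bA,\bB)=m_n(\bI,\bQ)$. With probability one all
these countably many $\bQ$ satisfy Lemma~\ref{lem:list} and have no zero entries,
so they do not split.

Take $n$ representations as in~\eqref{eq:mn}. Their sizes add up to at most $2dm$.
Each distinct representation occurs at most $m$ times, since it uses at least one
axis. Applying Lemma~\ref{lem:list} to the distinct ones of size below $d$ yields
\[
 2dm\geqslant nd-m(d-1)\;,
\]
so $m\geqslant nd/(3d-1)$. Together with part (a) this gives
$m_n(\bA,\bB)=\lceil nd/(3d-1)\rceil$. Pairs with $\bA=\bB$ give
$\lceil n/2\rceil$, which is not smaller. Now apply Proposition~\ref{prop:opt}.
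\end{proof}

\begin{lemma}\label{lem:angle}
Let $\bA$ and $\bB$ be orthonormal frames. For $i=1,\ldots,n$ let $\bA_{S_i}$ and
$\bB_{T_i}$ consist of some of their columns, such that each column is chosen at
most $m$ times. Let $V_i$ be the span of the columns of $\bA_{S_i}$ and
$\bB_{T_i}$. Put $\theta_i=\|\bA_{S_i}^\top\bB_{T_i}\|$, with $\theta_i=0$ if
$S_i$ or $T_i$ is empty, and let $\bar\theta$ be the average of the $\theta_i$.
Then for all $\bv$,
\[
 \frac1n\sum_{i=1}^n\dist(\bv,V_i)^2\geqslant
 \Big(1-\frac{2m}{n}-\bar\theta\Big)\|\bv\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\bH_i=[\bA_{S_i}\;\bB_{T_i}]$ and let $\bP_i$ be the orthogonal projection on
$V_i$. All eigenvalues of $\bH_i^\top\bH_i$ are at least $1-\theta_i$, so
$\bH_i\bH_i^\top\succcurlyeq(1-\theta_i)\bP_i$. It follows that
$\|\bP_i\bv\|^2\leqslant\|\bH_i^\top\bv\|^2+\theta_i\|\bv\|^2$. It remains to note
that $\sum_i\|\bH_i^\top\bv\|^2\leqslant2m\|\bv\|^2$ and
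$\dist(\bv,V_i)^2=\|\bv\|^2-\|\bP_i\bv\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Take $c=0.001$. Fix two different members $\bA,\bB$ of $\cA$ and nonempty sets
$S,T$ with $|S|+|T|=t$. The unit spheres of $\R^{S}$ and $\R^{T}$ have
$1/4$-nets with at most $9^{|S|}$ and $9^{|T|}$ points, and
$\|\bA_S^\top\bB_T\|$ is at most twice the maximum of
$\bx^\top\bA_S^\top\bB_T\by$ over these nets. Each such number is distributed as a
coordinate of a uniform unit vector in $\R^d$, so it exceeds $u>0$ with
probability at most $e^{-du^2/2}$. There are at most $(2ed/t)^t$ choices of
$(S,T)$ and at most $e^{2cd}$ pairs of frames. Choose $u$ by
$du^2/2=t\log(36ed/t)+3cd$. The union bound shows that, except with probability
at most $\sum_{t\geqslant1}2^{-t}e^{-cd}=e^{-cd}$, we have
\[
 \|\bA_S^\top\bB_T\|^2\leqslant\frac{8t}{d}\log\frac{36ed}{t}+24c
\]
for all such $\bA,\bB,S,T$. The right side is concave and increasing for
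$0\leqslant t\leqslant2d$. For the flagged cells of any dataset the average of
$|S_i|+|T_i|$ is at most $2cd$, hence
$\bar\theta^{\,2}\leqslant16c\log(18e/c)+24c<1/4$. Thus $1-2k/n-\bar\theta>4/9$.
Lemma~\ref{lem:angle} and~\eqref{eq:dist} now give
$\|\bhmu_{\bA}-\bhmu_{\bB}\|\leqslant\frac32(R_{\bA}+R_{\bB})$. This is at most
$3R_{\bA}$ for every selected frame $\bB$, and $\bhmu$ lies in the convex hull of
the selected medians.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
Take representations as in~\eqref{eq:mn}. If $\bv$ is not parallel to any axis,
they all have size at least 2, so $2dm\geqslant2n$. Otherwise we may assume that
$\bv=\ba_1$. Taking inner products with $\ba_1$ shows that every representation
uses $\ba_1$ or an axis $\bb_l$ with $\bb_l^\top\ba_1\neq0$. If there are at most
two such $\bb_l$, then $m\geqslant n/3\geqslant n/d$.

If there are more, $\ba_1$ is not in the span of two axes of $\bB$. A
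representation of size at most 2 that avoids $\ba_1$ must then use one $\ba_j$
with $j\neq1$ and one $\bb_l$, and $\bb_l=\alpha\ba_1+\gamma\ba_j$ with
$\alpha\gamma\neq0$. Two axes of this form with different $j$ would be distinct
and not orthogonal. So all these representations use the same $\ba_j$, and there
are at most $m$ of them. At most $m$ representations use $\ba_1$, and all others
have size at least 3. Hence $2dm\geqslant3n-m-2m$, and
$m\geqslant3n/(2d+3)\geqslant n/d$.

For the reflection we have $\ba_j-\bb_j=2u_j\bA\bu$ for all $j$. This gives $d$
disjoint representations of $\bA\bu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:null}]
Let $E$ be the set of orthonormal frames in which the bound fails. Its complement
is a countable intersection of projections of Borel sets, so $E$ is Haar
measurable. Suppose it has positive measure. By the Steinhaus--Weil theorem
\citep[see][]{stromberg1972}, the set $\{\bA^{-1}\bB:\bA,\bB\in E\}$ then contains
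a neighborhood of $\bI$. So it contains
$(\bI-2\bu\bu^\top)(\bI-2\be_1\be_1^\top)$ for some unit vector $\bu$ near $\be_1$
without zero entries. The second factor only changes the sign of an axis, so
$m_n(\bA,\bB)=\lceil n/d\rceil$ for some $\bA,\bB\in E$. This contradicts
Proposition~\ref{prop:opt} for $\cA=\{\bA,\bB\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ts}]
(a) Any $\bv\neq\bzero$ has a nonzero increment $v_j-v_{j-1}$, where $v_0=0$. Each
representation must then use $\be_j$, $\bb_j$ or, if $j>1$, $\be_{j-1}$. So
$m\geqslant n/3$. On the other hand, $\be_d=\bb_d=\bb_{d-1}-\be_{d-1}$ are three
disjoint representations.

(b) By \cite{tao2005}, a nonzero vector of prime length $d$ and its complex
discrete Fourier transform together have at least $d+1$ nonzero entries. Each real
Fourier axis involves at most two complex frequencies. Give weight 1 to the axes
of $\bI$ and weight 2 to the Fourier axes, and let $\omega_i$ be the total weight
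of the axes used by the $i$-th representation. If representations $i$ and $i'$
differ, then $\bs_i-\bs_{i'}=\bB(\bt_{i'}-\bt_i)\neq\bzero$, so
$\omega_i+\omega_{i'}\geqslant d+1$. We may assume that $m\leqslant n/2$, so no
representation occurs more than $\lfloor n/2\rfloor$ times. Order them such that
equal ones are adjacent. Then representations $i$ and $i+\lfloor n/2\rfloor$
(modulo $n$) always differ. Summing over $i$ gives
$n(d+1)\leqslant2\sum_i\omega_i\leqslant6dm$.

(c) Apply Lemma~\ref{lem:angle} to the axes used in~\eqref{eq:mn}. We have
$\theta_i\leqslant\kappa\sqrt{|S_i||T_i|}\leqslant\kappa(|S_i|+|T_i|)/2$, so
$\bar\theta\leqslant\kappa dm/n$. As $\bv$ lies in all $V_i$, we get
$1\leqslant(2+\kappa d)m/n$.

The Walsh--Hadamard frame has $\kappa=1/q$ with $q=\sqrt d$. For the matching
upper bound we use a spread, as in the construction of bent functions by
\cite{dillon1974}. Identify the binary index vectors with the plane over the field
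with $q$ elements. Its $q+1$ lines through the origin are binary subspaces $L$ of
size $q$, any two of which are complementary. The same then holds for their
orthogonal spaces $L^\perp$ under the binary dot product. Since
$\sum_{x\in L}\be_x=\sum_{y\in L^\perp}\bb_y$, we have
\[
 \be_0-\bb_0=\sum_{y\in L^\perp\setminus\{0\}}\bb_y-\sum_{x\in L\setminus\{0\}}\be_x
\]
for each $L$. Including the left side, these are $q+2$ disjoint representations of
a nonzero vector.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Take $\bA=\bG^{-1}$ and $\bB=\bI$, and split $\bA^{-1}\bB=\bG$ into blocks as far
as possible. As $\bG$ is not monomial, some block has size $r\geqslant2$. Its axes
form two frames of the same $r$-dimensional subspace. Applying
Proposition~\ref{prop:generic}(a) in that subspace gives
$m_n(\bA,\bB)\leqslant\lceil nr/(3r-1)\rceil\leqslant\lceil2n/5\rceil$. The bound
now follows from Proposition~\ref{prop:opt} and~\eqref{eq:transfer}.

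Let $\cA$ be the finite group generated by the rotation of the first two variables
by $45^\circ$, and consider~\eqref{eq:mn} for two of its members. If they have the
same axes up to order and sign, or if $v_j\neq0$ for some $j>2$, then
$m\geqslant n/2$. Otherwise $\bv$ lies in a plane that contains four pairwise
nonparallel axes. At most $m$ representations use just one of these four, and the
others use at least two, so $4m\geqslant2n-m$. Hence $m_n(\cA)=\lceil2n/5\rceil$,
and the best-frame median attains the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Note that the inner product of $\bx$ with the $j$-th axis of $\bG_\tau$ is
$f(\tau+2\pi j/d)$. We call $e^{\im(\tau+2\pi j/d)}$ the {\it node} of this axis.

(a) The group $\cA$ is compact, and $\bhmu_{\bA}$ and $R_{\bA}$ are continuous in
$\bA$. So the estimator is well defined and equivariant. If~\eqref{eq:compare}
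holds with one constant for all $\bA,\bB\in\cA$, the remaining claims follow as in
the proof of Proposition~\ref{prop:opt}.

Suppose there is no such constant. By~\eqref{eq:dist} there is then a sequence of
pairs of frames, patterns of flagged cells, and unit vectors $\bv^\nu$, such that
$\dist(\bv^\nu,V_i^\nu)\to0$ for all $i$. Along a subsequence the pattern is
constant, the frames converge, and $\bv^\nu\to\bv$. Let $P_i^\nu$ be the monic
polynomial whose roots are the nodes of the flagged axes of case $i$, with one
root for each such axis, and let $P_i$ be its limit. Then
$\sum_i\deg P_i\leqslant2dk$. The nodes of each limiting frame are distinct, so no
number is a root of more than $2k$ of the $P_i$.

For a complex polynomial $p$ of degree below $d$, let $\bx_p\in\mathbb C^d$ be the
vector that corresponds to $f(u)=e^{-\im hu}p(e^{\im u})$. The map
$p\mapsto\bx_p$ is a linear bijection, so $\Lambda(p)=\bv^\top\bx_p$ is a nonzero
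linear functional. Call a nonzero polynomial {\it annihilating} if $\Lambda$
vanishes on all its multiples of degree below $d$. If $p$ is a multiple of
$P_i^\nu$, then $\by^\top\bx_p=0$ for all $\by\in V_i^\nu$. Passing to the limit
shows that every $P_i$ is annihilating.

We now use a classical fact that goes back to Sylvester's work on binary forms. If
$P$ and $P'$ are annihilating and $\deg P+\deg P'\leqslant d$, then their greatest
common divisor is annihilating. Indeed, any multiple of it of degree below $d$ can
be written as $\alpha P+\beta P'$ with $\deg\alpha<\deg P'$, and then both terms
have degree below $d$.

Let $P_0$ be an annihilating polynomial of the lowest degree $s$. We have
$s\geqslant1$ because $\Lambda\neq0$. By the above fact, any $P_i$ of degree at
most $d-s$ is a multiple of $P_0$. So the number $N$ of such $i$ is at most $2k$,
and
\[
 2dk\geqslant Ns+(n-N)\max\{s,\,d+1-s\}\;.
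\]
For $s\geqslant(d+1)/2$ the right side is at least $n(d+1)/2$. For
$1\leqslant s\leqslant(d+1)/2$ it is linear in $s$, and at $s=1$ it is at least
$nd-2k(d-1)$. Therefore
\[
 k\geqslant\min\Big\{\frac{n(d+1)}{4d},\,\frac{nd}{4d-2}\Big\}=\frac{nd}{4d-2}\;,
\]
which contradicts $k=m-1$.

(b) Take $\bB=\bG_\tau$ with $0<\tau<2\pi/d$. Any $d$ of the $2d$ axes of $\bI$
and $\bB$ are independent, because a nonzero trigonometric polynomial of degree at
most $h$ has fewer than $d$ zeros in a period. Put $\eta=\|\be_1-\bb_1\|$ and
$\bv=\be_1/\eta$. We write $\bv=\bs_i+\bB\bt_i+\bz_i$ with $\|\bz_i\|\leqslant1$
as follows. At most $m$ cases use only $\be_1$, with $\bz_i=\bzero$. At most $m$
cases use only $\bb_1$, with $\bz_i=(\be_1-\bb_1)/\eta$. The remaining
$\max\{n-2m,0\}$ cases have $\bz_i=\bzero$, and take successive blocks of $d$ axes
from a cyclic list of the other $2d-2$ axes. Since $(n-2m)d\leqslant m(2d-2)$, no
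axis is used more than $m$ times.

Let $\bY$ have the cases $\bs_i$, and let $\bY'$ have the cases
$\bB^{-1}(\bs_i-\bv)=-\bB^{-1}\bz_i-\bt_i$. Both are of the form $\bX^m_{\bI}$ for
a dataset $\bX$ in the unit ball. By equivariance
$\bhmu(\bY)-\bB\bhmu(\bY')=\bv$, and $\|\bv\|=1/\eta\to\infty$ for $\tau\to0$.
\end{proof}

\end{document}
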